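# Domain Intersection and Domain Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

The intersection of two domains is the most informative code that has the same distribution in both. We determine how much information this code can hold when the distributions must agree to a prescribed precision. For any number of memoryless domains with rational probabilities, and every $\theta>0$, we give a single-letter formula for the largest entropy rate at total variation distance $2^{-n\theta}$. We also obtain the smallest rates of the domain differences. The formula involves the prime factorizations of the probabilities and an optimization over partitions of the domains. It is attained by asymptotically disentangled representations. The converse rests on the $p$-adic Subspace Theorem, and its simplest instance implies Mahler's theorem on the powers of $3/2$.

## 1. Introduction

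A model that translates between unpaired domains has to decide which part of a sample is shared. Benaim, Khaitov, Galanti and Wolf [1] split each sample into a common code and a separate code, which together reconstruct it. They call the split an *intersection* when the common code is equally distributed in the two domains and has the largest possible entropy.

Their analysis takes an intersection as given and assumes that the two code distributions are identical. An adversarial loss, however, only brings the distributions close. This raises a basic question: **how large is the intersection, and how does its size depend on the precision of the match?**

We answer this question for samples of $n$ independent features with rational probabilities. For example, let the features be fair bits in one domain and bits of bias $1/4$ in the other. Single features have no nonconstant common code. Long samples share $0.811$ bits per feature, the entire entropy of the biased domain, if a mismatch of $2^{-0.98n}$ is tolerated. As the tolerance tightens, the rate falls, reaching $0.700$ at a mismatch of about $2^{-1.30n}$. Any further precision is free, including a perfect match.

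With more than two domains, the curve can fall, pause and fall again. This happens because a subset of the domains becomes exactly matched while the others remain only close.

### 1.1 Previous Work

Disentanglement under reconstruction and confusion losses was analyzed in [1, 13]. Later work, such as [16], asks when distribution matching identifies a translation map. Our subject is the amount of information that survives the matching.

Gács and Körner [8] studied common functions of paired variables. For unpaired variables, a vanishing error allows a common rate equal to the smaller entropy. This follows from randomness extraction [17]; see also Cor. III.10 of Yu and Tan [19]. The closest result to ours is Thm. III.2 of [19], which gives an achievable error exponent for deterministically simulating one product source from another. For a fair coin and a three-sided die, it shows that the full rate survives when $\theta<\frac12\log\frac32$. We find that the exact range is $\theta\le\log\frac32$, and we determine the whole curve for every family of rational domains.

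Arithmetic obstructions to exact simulation are known for dice and coins [7] and for Bernoulli measures [5]. He, Pradhan and Winter [10] found that rational and irrational targets can have different soft-covering exponents. One-shot aggregation is studied in [18], and exact marginal constraints with stochastic encoders in [11]. These works do not give the trade-off considered here, in which the encoder is deterministic and the common distribution is free.

Our Diophantine tool is Schlickewei's extension [15] of Schmidt's Subspace Theorem. For two domains, Ridout's theorem [14] would suffice. Partitions also describe exceptional subspaces in the work of Evertse and Ferretti [6]. The threshold in Eq. 6 below has a form similar to the partition bound of Csiszár and Narayan [4].

## 2. Problem Setup

We consider $k\ge2$ domains $(\mathcal X_i,P_i)$. The alphabets are finite and disjoint, and all probabilities $P_i(x)$ are positive rationals. A sample of domain $i$ is $a_i\sim P_i^n$. Logarithms are in base 2, $h$ is the binary entropy, and $H_*:=\min_iH(P_i)$.

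Following [1], a *representation* consists of a common encoder $E^c$, separate encoders $E^s_1,\dots,E^s_k$ and a decoder, all deterministic. The encoder $E^s_i$ is zero outside domain $i$, and the decoder recovers $a_i$ from $E^c(a_i)$ and $E^s_i(a_i)$. Thus the zero loss and the reconstruction loss of [1] vanish. We call the values of $E^c$ *labels*. The *mismatch* is

$$\Delta:=\max_{i,j}\ d_{TV}\big(\mathbb P_{E^c(a_i)},\mathbb P_{E^c(a_j)}\big).$$

We wish to maximize the entropy of the common code, and to minimize the entropies of the separate codes, subject to $\Delta\le2^{-n\theta}$. The value $\theta=\infty$ stands for $\Delta=0$.

The competing representations need not have independent common and separate codes. This is also how the definition of an intersection is applied in the proof in [1]. Our optimal representations will nevertheless have vanishing mutual information between the two codes.

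Our running example is $P_1=(\frac14,\frac34)$ and $P_2=(\frac12,\frac12)$.

## 3. Method

We first identify the probabilities that each domain can give to a label. We then choose nearly equal ones and build the encoders. The supporting lemmas are proved in the appendix.

### 3.1 Available Probabilities

For a prime $\ell$, let $|\cdot|_\ell$ be the $\ell$-adic absolute value, with $|\ell|_\ell=1/\ell$. For $0\le R\le H_*$, define

$$\phi_{i,\ell}(R):=\max\Big\{\sum_{x}t(x)\log|P_i(x)|_\ell\ :\ H(t)\ge R\Big\},\tag{1}$$

where $t$ ranges over distributions on $\mathcal X_i$. This is zero outside the finite set $S$ of primes that divide a numerator or a denominator of some $P_i(x)$.

The entropy constraint comes from counting. If there are $2^{nR}$ labels, sequences of empirical entropy below $R$ are too few to reach most of them. The remaining sequences determine which powers of $\ell$ can occur in the probability of a typical label.

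For a nonempty set $B\subseteq[k]$, let

$$\Gamma_B(R):=\sum_\ell\min_{i\in B}\phi_{i,\ell}(R)-R.\tag{2}$$

Informally, the domains in $B$ have about $2^{n\Gamma_B(R)}$ available probabilities of order $2^{-nR}$ in common. We abbreviate $\Gamma_{\{i\}}$ to $\Gamma_i$ and $\Gamma_{\{1,2\}}$ to $\Gamma_{12}$. In the running example, with $R=h(x)$ and $x\le\frac14$,

$$\Gamma_1=2-x\log3-R,\qquad\Gamma_2=1-R,\qquad\Gamma_{12}=1-x\log3-R.\tag{3}$$

### 3.2 Matching

We partition the domains into blocks. Domains in one block use exactly the same probability. Across blocks, Minkowski's theorem supplies probabilities that are close. The result is a vector $(m_1,\dots,m_k)$ with nearly equal entries.

### 3.3 Encoders

In domain $i$, we select $M$ disjoint events of probability $m_i$, each with the same number of sequences of every type (empirical distribution). The common encoder returns the index of the event, or $0$ if the sample lies in none.

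Fix type-preserving bijections from all the events to the first one. The separate encoder returns the image of the sample in the first event. If the label is $0$, it returns the sample itself.

The two codes determine the sample. Each code reveals whether the label is $0$, and they are conditionally independent given this fact. Therefore,

$$\Delta=M\max_{i,j}|m_i-m_j|,\qquad I\big(E^c(a_i);E^s_i(a_i)\big)=h(Mm_i).\tag{4}$$

## 4. Theoretical Analysis

We state the result informally here. Appendix A contains the formal statement.

**Definition 1 (Intersection rate).** For $0<\theta<\infty$, let

$$J(\theta):=\max\Big\{R\in[0,H_*]\ :\ \min_\pi\sum_{B\in\pi}\big(\theta-\Gamma_B(R)\big)_+\le\theta\Big\},\tag{5}$$

where $\pi$ ranges over the partitions of $[k]$ and $u_+=\max(u,0)$. Let $J(\infty):=\max\{R\in[0,H_*]:\Gamma_{[k]}(R)\ge0\}$.

**Theorem 1 (Informal).** *At mismatch $2^{-n\theta}$, the largest common code has rate $J(\theta)$, and the smallest separate code of domain $i$ has rate $H(P_i)-J(\theta)$. All of these rates are attained together by asymptotically disentangled representations.*

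A partition $\pi$ satisfies the inequality in Eq. 5 exactly when

$$(|\pi'|-1)\,\theta\le\sum_{B\in\pi'}\Gamma_B(R)\quad\text{for every nonempty }\pi'\subseteq\pi.$$

For two domains, $J(\theta)$ is therefore the largest $R\le H_*$ such that

$$\Gamma_{12}(R)\ge0\qquad\text{or}\qquad\Gamma_1(R)+\Gamma_2(R)\ge\theta.$$

In the first case, the domains have an available probability in common. In the second, there are enough pairs of available probabilities for a near coincidence. The theorem says that no encoder does better than these two mechanisms.

We also show that a sufficiently precise match is forced to be exact on almost all labels. For $|B|\ge2$, define

$$\theta_B(R):=\max_\rho\frac{\sum_{C\in\rho}\Gamma_C(R)-\Gamma_B(R)}{|\rho|-1},\tag{6}$$

where $\rho$ ranges over the partitions of $B$ into at least two blocks. Above this threshold, every optimal encoder gives a typical label exactly the same probability in all the domains of $B$.

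## 5. Examples

### 5.1 Two Coins

In the running example, Eq. 3 gives $J(\theta)=h(\frac14)\approx0.811$ up to $\theta\approx0.981$. The curve then follows

$$J=h(x),\qquad\theta=3-x\log3-2h(x),$$

until $h(x)+x\log3=1$. This occurs at $\theta\approx1.300$, where $J\approx0.700$. The curve is constant afterwards.

Even nearly identical domains can lose a fixed share of their entropy. Let $u=2^b$ with $b\ge3$, and take coins with biases $\frac{u-1}{2u}$ and $\frac{u-3}{2u}$. The integers $u\pm1,u\pm3$ are odd and pairwise coprime, so

$$\Gamma_{12}(h(x))=b+1-x\log\big((u^2-1)(u^2-9)\big)-h(x).$$

As $b\to\infty$, both coins tend to the fair coin, but $J(\infty)\to h(\frac14)<1$.

### 5.2 Three Dice

For fair dice with $N_i$ faces, $\Gamma_B(R)=\log\gcd_{i\in B}N_i-R$. Dice with $4$, $6$ and $25$ faces give

$$J(\theta)=\max\Big\{0,\ \min\Big(2,\frac{\log24-\theta}2\Big),\ \min\Big(1,\frac{\log50-\theta}2\Big)\Big\}.$$

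This curve has a plateau at one bit for $\log6\le\theta\le\log12.5$. Since $\theta_{\{1,2\}}(1)=\log6$, the plateau starts at the threshold beyond which the first two dice must match exactly.

### 5.3 Powers of 3/2

For a fair coin and a three-sided die, $J(\theta)=\frac12(\log6-\theta)$ on $[\log\frac32,\log6]$.

Let $q$ be an integer nearest to $(3/2)^n$, and let $\|(3/2)^n\|$ be its distance from $(3/2)^n$. Form $\min(2^n,\lfloor3^n/q\rfloor)$ labels, each containing one coin sequence and $q$ die sequences. Give all remaining sequences the label $0$. The rate tends to $1$, and $\Delta\le(2/3)^n\|(3/2)^n\|$.

Since $J(\theta)<1$ for $\theta>\log\frac32$, it follows that $\|(3/2)^n\|\ge2^{-o(n)}$. This is Mahler's theorem [12] for $3/2$. Hence any proof of our converse must be strong enough to yield that theorem.

## 6. Conclusions

For memoryless rational domains, the sizes of the intersection and of the differences are determined at every exponential precision. They depend on the arithmetic of the probabilities as well as on their entropies.

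Our argument does not cover irrational probabilities or dependent features. It also gives no effective rate of convergence, because the Subspace Theorem is ineffective.

## A. Theoretical Analysis

We first collect the facts used in the proof.

**Types** [3, Ch. 11]. There are $n^{O(1)}$ types of length $n$. The class $T_t$ of type $t$ has size $2^{nH(t)-O(\log n)}$, and each of its sequences has probability $p_t=\prod_xP(x)^{nt(x)}$.

**Absolute values.** We use the ultrametric inequality $|x+y|_\ell\le\max(|x|_\ell,|y|_\ell)$ and the product formula $|x|\prod_\ell|x|_\ell=1$ for rational $x\ne0$. We write $|\cdot|_\infty=|\cdot|$.

**The functions $\Gamma_B$.** Each $\phi_{i,\ell}$ is nonincreasing. It is concave and upper semicontinuous on a closed interval, and hence continuous. Thus $\Gamma_B$ is continuous, and

$$\Gamma_B(R)\ge\Gamma_B(R')+(R'-R)\ \text{ for }R\le R',\qquad\Gamma_B\le\Gamma_C\ \text{ for }C\subseteq B.\tag{7}$$

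Taking $t=P_i$ in Eq. 1 and using the product formula gives $\Gamma_i(R)\ge H(P_i)-R\ge0$. Since $\sum_xP_i(x)=1$, we have $\phi_{i,\ell}(0)\ge0$, so $\Gamma_B(0)\ge0$. The maxima in Def. 1 therefore exist.

If $\theta>\sum_i\Gamma_i(0)$, any two blocks already contribute more than $\theta$ in Eq. 5. Only the one-block partition can then qualify, and $J(\theta)=J(\infty)$.

**Subspace Theorem** ([15]; see [2, Ch. 7]). *Let $r\ge2$ and $\epsilon>0$. For each $v\in S\cup\{\infty\}$, let $L_{v,1},\dots,L_{v,r}$ be linearly independent rational linear forms on $\mathbb Q^r$. Then the nonzero $x\in\mathbb Z^r$ with*

$$\Pi(x):=\prod_{v\in S\cup\{\infty\}}\ \prod_{j=1}^r|L_{v,j}(x)|_v\le\|x\|_\infty^{-\epsilon}$$

*lie in finitely many proper subspaces of $\mathbb Q^r$.*

We use it through the following consequence.

**(ST)** *Let $r\ge1$ and $\gamma>0$. For infinitely many $n$, let $x_n\in\mathbb Q^r$ have denominators composed of primes in $S$, and coordinates of absolute value at most $2^{O(n)}$ at every $v\in S\cup\{\infty\}$. If $\Pi(x_n)\le2^{-\gamma n}$, then one proper subspace contains $x_n$ for infinitely many $n$.*

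Indeed, $N^nx_n$ is integral for a suitable product $N$ of powers of the primes in $S$. This scaling preserves $\Pi$, and $\|N^nx_n\|_\infty\le2^{Cn}$ for a constant $C>0$. For $r\ge2$, apply the theorem with $\epsilon=\gamma/C$. For $r=1$, the product formula bounds $\Pi$ away from zero on nonzero integers, so $x_n=0$ for large $n$.

We can now state Thm. 1 formally.

**Theorem 2.** *Consider the domains of Sec. 2, and let $0<\theta\le\infty$.*

1. *Every sequence of representations with $\Delta\le2^{-n\theta}$ satisfies, for each $i$,*
$$H(E^c(a_i))\le nJ(\theta)+o(n),\qquad H(E^s_i(a_i))\ge n\big(H(P_i)-J(\theta)\big)-o(n).$$
2. *Some such sequence attains all of these bounds up to $o(n)$ and has $I(E^c(a_i);E^s_i(a_i))\to0$ for each $i$.*
3. *Suppose that $\theta<\infty$, $J(\theta)>0$ and $\theta>\theta_B(J(\theta))$. In every such sequence with common rate $J(\theta)$, the labels whose probabilities are not identical across $B$ have total probability $o(1)$ in each domain.*

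The result also applies to the adversarial loss of [1]. For $k=2$, the smallest population cross-entropy of a discriminator is $2-2\,\mathrm{JS}$, where $\mathrm{JS}$ is the Jensen–Shannon divergence between the code distributions [9].

**Corollary 1.** *For $k=2$, parts 1 and 2 remain true when the constraint $\Delta\le2^{-n\theta}$ is replaced by $2\,\mathrm{JS}\le2^{-2n\theta}$.*

## B. Proof of Thm. 2

### B.1 Near Coincidences

The first lemma is used in both directions of the proof.

**Lemma 1.** *Let $\emptyset\ne A\subseteq[k]$. Let $R,\theta,\phi_{i,\ell}$ be arbitrary real numbers, with $\phi_{i,\ell}=0$ for $\ell\notin S$, and put $\Gamma_B=\sum_\ell\min_{i\in B}\phi_{i,\ell}-R$. Suppose that for infinitely many $n$ there is $m\in\mathbb Q^A$ such that, for all $i,j\in A$ and all primes $\ell$,*

$$0<m_i\le2^{-nR},\qquad|m_i-m_j|\le2^{-n(R+\theta)},\qquad|m_i|_\ell\le2^{n\phi_{i,\ell}}.\tag{8}$$

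*(a) Some partition $\pi$ of $A$ satisfies $\sum_{B\in\pi}(\theta-\Gamma_B)\le\theta$.*

*(b) If these vectors are nonconstant, some partition $\pi$ of $A$ with at least two blocks satisfies $(|\pi|-1)\theta\le\sum_{B\in\pi}\Gamma_B-\Gamma_A$.*

*Proof.* (a) Let $W\subseteq\mathbb Q^A$ be a subspace of least dimension $r$ that contains $m$ for infinitely many $n$, and keep only those $n$. Each coordinate form $X_i$ is nonzero on $W$. Choose a basis $X_{i_1},\dots,X_{i_r}$ of the dual of $W$, and let $V_j$ be the span of its first $j$ elements, with $V_0=\{0\}$. The sets

$$B_j:=\{i\in A:\ X_i|_W\in V_j\setminus V_{j-1}\},\qquad j=1,\dots,r,$$

partition $A$. By triangularity, any choice of one coordinate from each $B_j$ is again a basis.

At a prime $\ell\in S$, choose from each $B_j$ a coordinate that minimizes $\phi_{i,\ell}$. At infinity, choose $X_{i_1}$ and the differences $X_{i_j}-X_{i_1}$ for $j\ge2$. By Eq. 8,

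$$\frac1n\log\Pi(m)\le\sum_j(\Gamma_{B_j}+R)-rR-(r-1)\theta=\sum_j\Gamma_{B_j}-(r-1)\theta.$$

If the right side were negative, (ST) in the coordinates $m_{i_1},\dots,m_{i_r}$ would contradict the minimality of $W$. It is therefore nonnegative, which proves (a).

(b) Now take $W$ of least dimension $r$ among the subspaces that contain $\mathbf 1=(1,\dots,1)$ and contain $m$ for infinitely many $n$. Then $r\ge2$. Define the blocks as before, and work on $W/\mathbb Q\mathbf 1$.

At infinity, use the same $r-1$ differences. At $\ell\in S$, one of the $r$ coordinates chosen above attains $\min_{i\in A}\phi_{i,\ell}$. Subtract it from each of the others. This gives $r-1$ independent forms on the quotient. By the ultrametric inequality, each obeys the $\ell$-adic bound of the coordinate from which it came. Hence

$$\frac1n\log\Pi(m)\le\sum_j(\Gamma_{B_j}+R)-(\Gamma_A+R)-(r-1)(R+\theta)=\sum_j\Gamma_{B_j}-\Gamma_A-(r-1)\theta.$$

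Again, (ST) and the minimality of $W$ show that the right side is nonnegative. ∎

### B.2 Proof of Parts 1 and 3

Since $J(\theta)=J(\infty)$ for large $\theta$, we may assume that $\theta<\infty$. Fix a sequence of representations with $\Delta\le2^{-n\theta}$. For a given label, write $m_i$ for its probability in domain $i$.

**Lemma 2.** *Let $0\le R\le H_*$ and $R'>R$. Outside a set of labels of probability $o(1)$ in domain 1, every label with $0<m_1\le2^{-nR'}$ satisfies Eq. 8 with $A=[k]$ and $\phi_{i,\ell}=\phi_{i,\ell}(R)$.*

*Proof.* For each $i$, the sum of $|m_i-m_1|$ over all labels is at most $2\cdot2^{-n\theta}$. The labels with $|m_i-m_1|>n2^{-n\theta}m_1$ for some $i$ therefore have probability at most $2k/n$ in domain 1. For large $n$, all other labels with $0<m_1\le2^{-nR'}$ satisfy the first two conditions of Eq. 8.

Across all domains, at most $n^{O(1)}2^{nR}$ sequences have a type of entropy below $R$. The labels with $m_1\le2^{-nR'}$ that receive such a sequence have probability $o(1)$ in domain 1. For every remaining label, $m_i$ is a sum of numbers $p_t$ with $H(t)\ge R$. The third condition follows from Eq. 1 and the ultrametric inequality. ∎

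Let $Z_n:=\frac1n\log(1/m_1)$, evaluated at the random label $E^c(a_1)$. It lies between $0$ and $\log(1/\min_xP_1(x))$, and its mean is $H(E^c(a_1))/n$. We claim that

$$\Pr[Z_n\ge R']\to0\qquad\text{for every }R'>J(\theta).\tag{9}$$

Suppose first that $J(\theta)=H_*$, and fix $H_*<R''<R'$. The typical set of a domain with entropy $H_*$ shows that at most $2^{nR''}$ labels carry probability $1-o(1)$ in that domain. They do so in domain 1 as well, because $\Delta\to0$. Those among them with $m_1\le2^{-nR'}$ carry probability $o(1)$, which gives Eq. 9.

Otherwise, choose $R$ with $J(\theta)<R<\min(R',H_*)$. If Eq. 9 fails, Lemma 2 supplies solutions of Eq. 8 for infinitely many $n$. Let $A=\{i:\Gamma_i(R)<\theta\}$. If $A$ is nonempty, apply Lemma 1(a) to the coordinates in $A$. By Eq. 7, every block of the resulting partition has $\theta-\Gamma_B(R)>0$. Add the indices outside $A$ as singletons, which contribute zero in Eq. 5. The partition obtained shows that $R\le J(\theta)$, a contradiction.

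Eq. 9 and the boundedness of $Z_n$ give the first bound of part 1 for domain 1, and the same argument applies to each domain. The second bound follows from reconstruction, since

$$nH(P_i)\le H(E^c(a_i))+H(E^s_i(a_i)).$$

For part 3, we also have $\mathbb EZ_n\to J(\theta)$. Together with Eq. 9 and boundedness, this gives $Z_n\to J(\theta)$ in probability. By continuity, choose $0<R<R'<J(\theta)$ with $\theta>\theta_B(R)$. By Lemma 2, labels of total probability $1-o(1)$ in domain 1 satisfy Eq. 8. If one of them had unequal probabilities across $B$ for infinitely many $n$, Lemma 1(b) with $A=B$ would give $\theta\le\theta_B(R)$. This proves part 3 in domain 1, and $\Delta\to0$ extends it to the other domains. ∎

### B.3 Packing the Events

Fix $0<R\le H_*$. For each $n$ and each nonempty $B$, let $\alpha_B>0$ generate the additive group

$$\Big\{x\in\mathbb Q:\ |x|_\ell\le2^{n\min_{i\in B}\phi_{i,\ell}(R)}\text{ for every prime }\ell\Big\}.$$

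Then $\alpha_B\mathbb Z=\bigcap_{i\in B}\alpha_i\mathbb Z$, and the product formula gives

$$\alpha_B=\Theta\big(2^{-n(R+\Gamma_B(R))}\big).\tag{10}$$

**Lemma 3.** *There is a positive integer $c$ such that the following holds for every $0<R'<R$, every $\delta>0$ and all large $n$. Let $m\in c\,\alpha_i\mathbb Z$ satisfy $m\ge2^{-nR'}$, and let $M$ be a positive integer with $Mm\le1-\delta$. Then $\mathcal X_i^n$ contains $M$ disjoint events of probability exactly $m$, each with the same number of sequences of every type.*

*Proof.* Write $P=P_i$ and fix $R'<R''<R$. Let $\mathcal T$ be the set of types with $|T_t|\ge2^{nR''}$. Each $t\in\mathcal T$ has $p_t\le2^{-nR''}$. Since $R''<H(P)$, these types carry total probability $q=1-o(1)$.

The numbers $p_t$ with $t\in\mathcal T$ generate the group

$$\Lambda=\{x\in\mathbb Q:\ |x|_\ell\le\max_{t\in\mathcal T}|p_t|_\ell\text{ for every }\ell\}.$$

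For $\ell\in S$, round a maximizer in Eq. 1 to a type $t$ within distance $1/n$ in each coordinate. For large $n$, this type lies in $\mathcal T$ and has $|p_t|_\ell\ge2^{n\phi_{i,\ell}(R)-O(1)}$. Hence $c\,\alpha_i\mathbb Z\subseteq\Lambda$ for a constant $c$, which we choose to serve all $i$.

Call two types adjacent if they differ by moving one occurrence from one symbol to another. If two counts differ by at least 2, a move from the larger to the smaller increases $|T_t|$. Thus every type in $\mathcal T$ is joined within $\mathcal T$ to a type whose counts differ by at most 1. These balanced types have equal class sizes and are joined to one another. So $\mathcal T$ is connected.

Order $\mathcal T$ as $t_0,t_1,\dots$, where $t_0$ has the most probable class and each later type is adjacent to an earlier one. Let $D$ be a common denominator of $P$. For adjacent types, the ratio of the sequence probabilities has the form $P(x)/P(x')$. Hence, for each $j\ge1$, there is an integer $1\le u\le D$ such that $up_{t_j}$ is an integer multiple of an earlier $p_t$. Reducing coefficients from last to first, we can write every element of $\Lambda$ as

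$$\sum_{t\in\mathcal T}d_tp_t,\qquad d_t\in\mathbb Z,\qquad0\le d_t<D\ \text{ for }t\ne t_0.\tag{11}$$

Put $s_t:=m|T_t|/q$. Then $\sum_ts_tp_t=m$ and $s_t\ge2^{n(R''-R')}$. The remainder $m-\sum_t\lfloor s_t\rfloor p_t$ lies in $\Lambda\cap[0,|\mathcal T|2^{-nR''}]$. Expanding it as in Eq. 11, we get

$$|d_{t_0}|\,p_{t_0}\le D|\mathcal T|2^{-nR''},\qquad\text{whereas}\qquad s_{t_0}p_{t_0}\ge2^{-nR'}/|\mathcal T|.$$

The integers $N_t:=\lfloor s_t\rfloor+d_t$ therefore satisfy $\sum_tN_tp_t=m$ and $N_t=(1+o(1))s_t$, uniformly in $t$. For large $n$, they are nonnegative and

$$MN_t\le(1+o(1))(1-\delta)|T_t|\le|T_t|.$$

We can thus give each of the $M$ events its own $N_t$ sequences of type $t$. ∎

### B.4 Choosing the Probabilities

**Lemma 4.** *Let $0<R<J(\theta)$. For all large $n$, there are positive $m_i\in\alpha_i\mathbb Z$ with $m_i=O(2^{-nR})$ such that one of the following holds:*

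- *all the $m_i$ are equal;*
- *$\theta<\infty$ and $|m_i/m_j-1|\le2^{-n\theta^*+o(n)}$ for all $i,j$, with a constant $\theta^*>\theta$.*

*Proof.* Write $\Gamma_B=\Gamma_B(R)$. If $\Gamma_{[k]}\ge0$, take $m_i=\alpha_{[k]}$ for all $i$ and use Eq. 10. This covers $\theta=\infty$.

Assume that $\Gamma_{[k]}<0$, and let

$$\Psi(\tau):=\min_\pi\sum_{B\in\pi}(\tau-\Gamma_B)_+.$$

The set $\{\tau\ge0:\Psi(\tau)\le\tau\}$ is closed. It is bounded, because the one-block partition never qualifies and the others fail for large $\tau$. By Eq. 7, it contains $\theta+J(\theta)-R$. Its maximum $\theta^*$ therefore exceeds $\theta$, and $\Psi(\theta^*)=\theta^*$ by continuity.

Let $A=\{i:\Gamma_i<\theta^*\}$, which is nonempty since $\Psi(\theta^*)>0$. Restricting a partition of $[k]$ to $A$ does not increase its sum, by Eq. 7. Extending a partition of $A$ by singletons does not change its sum. Hence

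$$\min_{\pi\text{ a partition of }A}\ \sum_{B\in\pi}(\theta^*-\Gamma_B)=\theta^*.\tag{12}$$

Let $B_1,\dots,B_r$ attain this minimum, so that $\sum_j\Gamma_{B_j}=(r-1)\theta^*$. By Eq. 10, the lattice $\prod_j\alpha_{B_j}\mathbb Z$ has covolume $\Theta(2^{-n(rR+(r-1)\theta^*)})$. The symmetric convex body

$$|z_1|\le C2^{-nR},\qquad|z_j-z_1|\le\tfrac12\,2^{-n(R+\theta^*)}\quad(j\ge2)$$

has volume $2C\cdot2^{-n(rR+(r-1)\theta^*)}$. For a large constant $C$, this exceeds $2^r$ times the covolume. By Minkowski's convex body theorem, the body contains a nonzero lattice point $z$.

A nonzero coordinate $z_j$ has absolute value at least $\alpha_{B_j}$. Since $\Gamma_{B_j}<\theta^*$, this is exponentially larger than the differences between the coordinates. After a change of sign, all coordinates are therefore positive, and their ratios tend to 1. Set $m_i=z_j$ for $i\in B_j$.

It remains to show that this point is not too small. Suppose that for some $\sigma>0$, we had $\max_{i\in A}m_i\le2^{-n(R+\sigma)}$ infinitely often. Apply Lemma 1(a) with the same numbers $\phi_{i,\ell}(R)$, but with parameters $R+\sigma$ and $\theta^*-\sigma$. Every $\Gamma_B$ drops by $\sigma$, so we obtain a partition of $A$ with

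$$\sum_B(\theta^*-\Gamma_B)\le\theta^*-\sigma.$$

This contradicts Eq. 12. Thus $m_i=2^{-nR+o(n)}$ for $i\in A$.

For $i\notin A$, Eq. 10 gives $\alpha_i=O(2^{-n(R+\theta^*)})$, and we let $m_i$ be a multiple of $\alpha_i$ nearest to $z_1$. All differences are now $O(2^{-n(R+\theta^*)})$, which gives the required ratios. ∎

### B.5 Proof of Part 2 and Cor. 1

If $J(\theta)=0$, use a constant common encoder and let each separate encoder return the sample. Otherwise, fix $0<R_1<R'<R<J(\theta)$ and $0<\delta<\frac14$.

Take the numbers from Lemma 4 and multiply all of them by the integer $c\lceil2^{-nR_1}/m_1\rceil$. Their ratios are unchanged, and now $m_i\in c\,\alpha_i\mathbb Z$ and $m_i=\Theta(2^{-nR_1})$. Let $M=\lfloor(1-2\delta)/m_1\rfloor$, so that $Mm_i\to1-2\delta$ for each $i$.

Lemma 3 supplies the events, and Sec. 3.3 turns them into a representation. By Eq. 4, for large $n$,

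$$\Delta\le\max_{i,j}|m_i/m_j-1|\le2^{-n\theta},\qquad I(E^c(a_i);E^s_i(a_i))=h(2\delta)+o(1).$$

Moreover,

$$H(E^c(a_i))\ge Mm_i\log\frac1{m_i}=(1-2\delta-o(1))\,nR_1.$$

Let $R_1\to J(\theta)$ and $\delta\to0$ along a sufficiently slow diagonal sequence. By part 1, the common rate then tends to $J(\theta)$, while the mutual information tends to zero. The identity

$$H(E^s_i(a_i))=nH(P_i)-H(E^c(a_i))+I(E^c(a_i);E^s_i(a_i))$$

gives the separate rates. This completes the proof of Thm. 2.

For Cor. 1, Pinsker's inequality gives $2\,\mathrm{JS}\ge\Delta^2$, so part 1 applies. For attainability, fix $\delta$ in the construction above. Either the match is exact, or every label has probability ratio $1+O(2^{-n\theta^*+o(n)})$ between the two domains. This includes the label $0$, whose probability tends to $2\delta$. Bounding relative entropy by the $\chi^2$ divergence gives

$$2\,\mathrm{JS}\le2^{-2n\theta^*+o(n)}\le2^{-2n\theta}$$

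for large $n$. The same diagonal argument finishes the proof. ∎
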